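# Build and Harvest: Policy Design beyond Equilibrium for Concave Two-sided Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-sided platform, satisfaction attracts viewers and exposure attracts providers. Long-term recommendation policies are usually designed for the best equilibrium of this feedback loop. We study the best of *all* time-varying policies in the participation model of Kiyohara, Yao and Dean (2025). We assume that responses are nonnegative, nondecreasing and concave, and that the platform has a single break-even size.

The best equilibrium can fall short by an unbounded factor, even with affine responses and two groups per side. Our main theorem shows that a cycle closes this gap up to a constant. Suppose that viewers react at one rate, providers at another, and the two rates sum to at most one. Then cycling through three policies earns an absolute (small, unoptimized) constant fraction of the optimal long-run welfare, for any number of groups and from any positive initial populations.

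We also determine the worst-case loss from equilibrium design when the feedback loop has elasticity at most $1-\varepsilon$, as $\varepsilon\to0$. With one rate per side it is $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$. With arbitrary rates it is $\exp(\Theta(1/\varepsilon))$, and cycles with a bounded number of phases no longer suffice. If providers share a rate and viewer rates are arbitrary, it is $(4/\mathrm e)^{1/\varepsilon}$ up to polynomial factors.

## 1. Introduction

A recommender decides who is satisfied and who is seen today, and so it influences who is on the platform tomorrow. Kiyohara et al. (2025) model this with viewer and provider populations that can both grow and shrink. They show that myopic recommendation can be suboptimal and propose a look-ahead heuristic.

Their analysis is organized around equilibria. Regret is measured against the best static policy, and its decomposition assumes that the deployed policies converge. In earlier models, where participants can only leave, a stationary policy is indeed optimal in the long run (Mladenov et al., 2020; Huttenlocher et al., 2023). Once populations can grow back, an audience becomes a renewable resource, and it may pay to spend it and rebuild it.

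**Example 1 (Video recommendation).** Short clips sustain a large audience, but with little margin, so permanently diverting even a modest share of their traffic unravels it. Documentaries are worth far more to their viewers when many producers are active, but they cannot sustain themselves. The platform can give documentaries a permanent trickle of exposure. It can also let the audience grow and then hold a documentary season.

This paper asks **what the best time-varying policy achieves, and how complicated it has to be**. This is a nonconvex control problem whose dimension is the number of groups. Under concavity and a single break-even size (Assumptions 1 and 2), we obtain the following.

- Every convergent policy can lose an unbounded factor, already on a $2\times2$ affine platform (Proposition 2).
- With one reaction rate per side, the two summing to at most one, **a cycle of three policies is optimal up to an absolute constant** (Theorem 1). The optimal value is given, up to constants, by a formula with no dynamics in it.
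- If the loop has elasticity at most $1-\varepsilon$, the loss from equilibrium design is bounded independently of the number of groups. With one rate per side, we find its exact order (Theorem 2).
- Unequal viewer rates, which do not affect equilibria at all, make the worst-case loss exponential in $1/\varepsilon$. The base is exactly $4/\mathrm e$ when providers share a rate (Theorem 3).

All proofs are in the Appendix.

## 2. Two-sided systems under time-varying policies

We use the model of Kiyohara et al. (2025), with separate letters for the two sides.

1. **Populations.** Viewer group $k\in[K]$ has population $x_k\ge0$, and provider group $l\in[L]$ has population $y_l\ge0$.
2. **Policies.** A *policy* is a row-stochastic $K\times L$ matrix $\pi$. A *schedule* is a sequence of policies $(\pi_t)$.
3. **Payoffs.** Group $k$ gets utility $q_{kl}(y_l)$ from group $l$. This is the base utility plus the population effect. Satisfaction, exposure and welfare are
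$$s_k=\sum_l\pi_{kl}\,q_{kl}(y_l),\qquad e_l=\sum_k\pi_{kl}\,x_k,\qquad R=\sum_kx_ks_k .$$
4. **Dynamics.** Given reference populations $\phi_k,\psi_l$ and rates $\eta_k,\mu_l\in(0,1]$,
$$x_{t+1,k}=(1-\eta_k)x_{t,k}+\eta_k\phi_k(s_{t,k}),\qquad y_{t+1,l}=(1-\mu_l)y_{t,l}+\mu_l\psi_l(e_{t,l}).\tag{1}$$

The platform has *one rate per side* if $\eta_k\equiv\eta$ and $\mu_l\equiv\mu$.

The *long-run welfare* of a trajectory is $\limsup_{T}\frac1T\sum_{t<T}R_t$. We compare two benchmarks:

- $\mathrm{DYN}$ is the supremum of long-run welfare over all schedules and initial states. The dynamics are deterministic, so this includes all feedback rules.
- $\mathrm{EQ}$ is the supremum of $R$ over all policies and all their fixed points, stable or not.

Clearly $\mathrm{EQ}\le\mathrm{DYN}$.

**Assumption 1 (Concavity).** All $\phi_k,\psi_l,q_{kl}:[0,\infty)\to[0,\infty)$ are continuous, nondecreasing and concave.

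This covers affine responses with nonnegative coefficients, and the half-sigmoid responses in the synthetic experiment of Kiyohara et al. Population effects may differ arbitrarily across pairs of groups.

### 2.1 Exposure plans

A *plan* is a vector $z\in\mathbb R_{\ge0}^L$ of exposures, and $|z|$ denotes the sum of its coordinates. Suppose that providers received $z$ for free and each viewer group saw only its best provider group. The resulting satisfactions, populations, audience and welfare would be
$$m_k(z)=\max_l q_{kl}(\psi_l(z_l)),\quad a_k(z)=\phi_k(m_k(z)),\quad A(z)=\sum_ka_k(z),\quad W(z)=\sum_ka_k(z)m_k(z).$$
We fix a maximizer in $m_k(z)$ and call it the *favorite* of $k$ under $z$.

Every function $f$ as in Assumption 1 satisfies $f(\theta u)\ge\theta f(u)$ for $\theta\in[0,1]$. Hence $A$ and $W$ are nondecreasing, and
$$A(\theta z)\ge\theta A(z),\qquad W(\theta z)\ge\theta^2W(z).\tag{2}$$
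Let $F(B)=\max_{|z|=B}A(z)$ be the largest audience that $B$ units of exposure can attract. Then $F$ is nondecreasing and $F(B)/B$ is nonincreasing.

**Assumption 2 (Single break-even size).** There is $\bar B\in(0,\infty)$ such that $F(B)>B$ for $0<B<\bar B$ and $F(B)<B$ for $B>\bar B$.

This excludes platforms that can never grow, that never stop growing, or that break even on a whole interval. It implies $F(\bar B)=\bar B$. It holds, for example, if every loop response $h_{kl}=\phi_k\circ q_{kl}\circ\psi_l$ is bounded and has $h_{kl}(0)>0$.

**Assumptions 1 and 2 are in force throughout.**

## 3. Equilibria and sub-optimality

We start with the following question: ***Is it enough to steer the platform to its best equilibrium?*** Let
$$W^*=\sup\{W(z):A(z)>|z|>0\}$$
be the best welfare of a plan that attracts more audience than it consumes.

**Proposition 1 (Convergent schedules).** *If the policies converge or the populations converge, then $\limsup_tR_t\le\mathrm{EQ}$. Moreover, $W^*\le16\,\mathrm{EQ}$.*

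Thus $\mathrm{EQ}$ bounds every static policy. It also bounds the myopic and look-ahead rules whenever they settle down.

**Proposition 2 (Unbounded loss).** *For every integer $n\ge2$, there is a platform with $K=L=2$, affine responses and all rates equal to $1/2$, on which $\mathrm{EQ}\le3$ and $\mathrm{DYN}\ge n/480$.*

The platform is that of Example 1. Concavity does not prevent the gap, because welfare is the product of population and satisfaction. Exposure raises both, so concentrating it in time can pay.

## 4. Optimizing long-run welfare with three policies

The next question is: ***How complicated must a near-optimal schedule be?*** For $0<B<\bar B$ and $z\neq0$, define the *growth margin* and the *deficit*
$$\gamma(B)=1-\frac{B}{F(B)}\in(0,1),\qquad d(z)=\Big(1-\frac{A(z)}{|z|}\Big)^+ .$$
The function $\gamma$ is nonincreasing.

Roughly, a platform of size $B$ can grow at relative speed $\gamma(B)$, and running plan $z$ shrinks it at relative speed $d(z)$. Balancing the two suggests the value
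$$V(z)=W(z)\,\frac{\gamma(|z|)}{\gamma(|z|)+d(z)},\qquad V=\sup_{0<|z|<\bar B}V(z).$$
We will show that $V$ equals $\mathrm{DYN}$ up to absolute constants.

### 4.1 Implementing a plan

A plan treats exposure as freely transferable. In the model, viewers who are sent away from their favorite start to leave. The following policy limits this cost to a constant factor in *size*, with no loss in the ratio of audience to exposure. Preserving that ratio matters, because the feedback loop would compound any loss in it.

Let $z\ne0$ and $\lambda>0$ satisfy $A(z)\ge\lambda|z|$. Let $H_l$ be the sum of $a_k(z)$ over the viewer groups whose favorite is $l$. Call $l$ a *donor* if $H_l>\lambda z_l$. The policy $\pi^{z,\lambda}$ is defined as follows.

- A viewer group whose favorite is not a donor always sees its favorite.
- A viewer group whose favorite $l$ is a donor sees $l$ with probability $c_l=\frac12(1+\lambda z_l/H_l)$. The remaining probability goes to the non-donors $l'$, in proportion to their shortfalls $\lambda z_{l'}-H_{l'}$. If there is no shortfall, it is assigned arbitrarily.

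### 4.2 The build-and-harvest cycle

Assume one rate per side with $\eta+\mu\le1$. Put $r=\min(\eta,\mu)$, and let $\tau$ be the least integer with $(1-r)^\tau\le1/2$.

Fix a plan $z$ with $B=|z|\in(0,\bar B)$, and write $\gamma=\gamma(B)$ and $d=d(z)$. Let $w$ be a plan with $|w|=B$ and $A(w)=F(B)$.

The *mixing policy* shows each viewer group its favorite under $w$ with probability $1/4$, and its favorite under $z$ with probability $1/4$. It spreads the other half by giving probability $(w_l+z_l)/(4B)$ to each provider group $l$.

The cycle for $z$ repeats four phases:

1. **Build.** Run $\pi^{w,1+\gamma}$ for $\lceil120/(r\gamma)\rceil$ steps.
2. **Mix.** Run the mixing policy for $3\tau$ steps.
3. **Harvest.** Run $\pi^{z,1-d}$ for $\lceil1/(r(\gamma+d))\rceil$ steps.
4. **Mix.** Run the mixing policy for $3\tau$ steps.

If $d>1/2$, phases 3 and 4 are omitted.

**Theorem 1 (Three policies suffice).** *There is an absolute constant $c>0$ such that the following holds on every platform with one rate per side and $\eta+\mu\le1$.*

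1. *$\mathrm{DYN}\le512\,V$.*
2. *For every plan $z$ with $0<|z|<\bar B$ and every strictly positive initial state, the cycle for $z$ satisfies $\liminf_T\frac1T\sum_{t<T}R_t\ge c\,V(z)$.*

*In particular, the cycle for any plan with $V(z)\ge V/2$ earns at least $(c/1024)\,\mathrm{DYN}$.*

The constant does not depend on the number of groups, the responses or the rates. Our proof gives $c=2^{-56}$, so the theorem identifies the structure and order of the optimum but is not a useful numerical guarantee.

The theorem reduces the control problem to the static choice of two plans. The build plan $w$ maximizes audience and ignores welfare. The harvest plan $z$ trades welfare against deficit. For affine responses, both choices are low-dimensional.

**Proposition 3 (Affine platforms).** *If all $\phi_k,\psi_l,q_{kl}$ are affine, then $w$ can be supported on one provider group, and the supremum defining $V$ can be restricted to plans supported on at most two.*

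## 5. When is an equilibrium good enough?

A platform may prefer to deploy a single policy. ***How much does it give up?*** The loop in Proposition 2 is nearly linear, and we now show that an unbounded loss requires this.

Fix $\varepsilon\in(0,1)$ and put $\rho=1-\varepsilon$. The platform has *loop elasticity at most $\rho$* if
$$h_{kl}(\theta u)\ge\theta^{\rho}h_{kl}(u)\qquad\text{for all }k,l,\ u\ge0,\ \theta\in(0,1].$$
Informally, 1% more exposure brings back at most $\rho$% more viewers. Below, $C$ and $c'$ are positive absolute constants.

**Theorem 2 (One rate per side).** *With loop elasticity at most $1-\varepsilon$ and one rate per side,*
$$\mathrm{DYN}\le\frac{C}{\varepsilon^2\ln(\mathrm e/\varepsilon)}\,\mathrm{EQ}.$$
*For every $\varepsilon$, this is tight up to the constant, already with $K=L=2$ and all rates equal to $1/2$.*

The fixed points of (1) do not depend on the rates, but the optimum does.

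**Theorem 3 (Heterogeneous rates).** *Consider platforms with loop elasticity at most $1-\varepsilon$.*

1. *For arbitrary rates, $\mathrm{DYN}\le C\varepsilon^{-3}(4/\mathrm e)^{2/\varepsilon}\,\mathrm{EQ}$. If all providers share a rate, or all viewers do, then*
$$\mathrm{DYN}\le C\varepsilon^{-3}(4/\mathrm e)^{1/\varepsilon}\,\mathrm{EQ}.$$
2. *For every $\varepsilon$ and every common provider rate, there is such a platform with $K=L=O(\varepsilon^{-2})$ and*
$$\mathrm{EQ}\le C\varepsilon^{-6},\qquad\mathrm{DYN}\ge c'(4/\mathrm e)^{1/\varepsilon}.$$
3. *On that platform, a periodic schedule with $J$ constant-policy phases per period has long-run welfare at most $K^2(3/\varepsilon)^{2J+4}$.*

By part 3, a periodic schedule needs $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ phases to earn a fixed fraction of the optimum as $\varepsilon\to0$. So Theorem 1 does not extend to arbitrary rates.

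The platform in part 2 consists of identical niches that differ only in how quickly their viewers react. A slow group needs only occasional service, and in between its attention can be lent to faster groups.

This also explains the constant. Adding $du$ viewers to an audience of size $u$ uses a fraction $du/u^\rho$ of the remaining time. Size $u$ can therefore be held for a fraction $\exp(-(u^\varepsilon-1)/\varepsilon)$ of the time, during which welfare is about $u^2$. The product peaks at $u^\varepsilon=2$, where it equals $(4/\mathrm e)^{1/\varepsilon}$.

## 6. Related work

**Population shifts.** The closest work is Kiyohara et al. (2025), who introduced the model (1). They analyze stability and the myopic policy, and evaluate their look-ahead policy experimentally. We use their model but none of their theorems. Mladenov et al. (2020) and Huttenlocher et al. (2023) study permanent departures and show that a stationary matching attains the long-run optimum. Proposition 2 shows that this fails when populations can recover. De Pasquale et al. (2026) survey the control view of recommendation, and Wang et al. (2026) characterize dynamic traffic allocation in a different model with a revenue objective. Brown et al. (2022) study convergence of retraining in stateful environments. We know of no earlier welfare guarantee against all schedules for (1).

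**Periodic control.** It is classical that cycles can beat steady states (Colonius, 1988; Angeli et al., 2012). Examples include pulse fishing (Hannesson, 1975) and advertising (Feinberg, 1992), and the idea of alternating growth with harvest comes from this literature. Katz et al. (2024) study the gain from periodic inputs in contractive bilinear systems. Our contribution is a constant-factor characterization of the optimum in arbitrary dimension, together with matching bounds on the gain.

**Techniques.** The break-even curve $F$ is in the spirit of Rohlfs (1974). Comparison with scaled subsolutions is standard for monotone concave maps (Hirsch and Smith, 2005). Lemma 1 uses the averaging argument of Krylov and Bogolyubov (1937) and a correlation inequality familiar from Zames and Falb (1968). Lemma 4 is an analogue, for exponential averages, of the dual form of Doob's inequality (Burkholder et al., 1972). Its proof adapts the level-set argument of Garsia (1973).

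## 7. Conclusion

On concave two-sided platforms, the best equilibrium can be far from the long-run optimum. With one rate per side and $\eta+\mu\le1$, building an audience and then spending it is optimal up to a constant. With loop elasticity below one, equilibrium design loses a factor that does not grow with the platform's size, but whose order depends on whether groups react at different speeds.

Our results assume known responses and concern average total welfare, which the schedules may deliver very unevenly over time. Three questions remain open: the best constant in Theorem 1, the complexity of maximizing $V(z)$ for general concave responses, and the exact base when both sides have unequal rates. That base lies between $4/\mathrm e$ and $(4/\mathrm e)^2$.

## Appendix A. Omitted proofs

For a fixed policy, the update (1) and the welfare are continuous and nondecreasing in the state. At a fixed point, the exposure vector $z$ satisfies
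$$|z|=|x|\le A(z),\qquad R\le W(z).\tag{3}$$

Let $S=\sup_{B>0}(F(B)-B)\in(0,\bar B]$ be the largest *surplus*. We claim that every plan satisfies
$$W(z)\le W^*\max(1,|z|/S)^2 .\tag{4}$$
If $|z|<S$, choose $z'\ne0$ with $A(z')-|z'|>|z|$. Then $A(z+z')>|z+z'|$, so $W(z)\le W(z+z')\le W^*$. The general case follows by scaling $z$ and using (2).

Also $W^*\le V$, since $A(z)>|z|>0$ implies $|z|<\bar B$ and $d(z)=0$.

### A.1 Two basic lemmas

The first lemma replaces an arbitrary schedule by a random plan.

**Lemma 1.** *Every trajectory is bounded. Its long-run welfare equals $\mathbb ER_0$ for some bounded stationary process $(x_t,y_t,\pi_t)_{t\in\mathbb Z}$ obeying (1). For this process, put*
$$z_{t,l}=\sum_{j\ge0}\mu_l(1-\mu_l)^je_{t-1-j,l},\qquad B_t=|z_t|,\qquad X_t=|x_t|,\qquad U_t=\sum_k\phi_k(s_{t,k}).$$
*Then $U_t\le A(z_t)$, $\ \mathbb EU_0=\mathbb EX_0=\mathbb EB_0$, and $\mathbb ER_0\le\mathbb EW(z_0)$. With one rate per side, also $X_t,B_t\le\bar B$.*

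*Proof.* **Boundedness.** Along the given trajectory, set $z_0=0$ and $z_{t+1,l}=(1-\mu_l)z_{t,l}+\mu_le_{t,l}$. Concavity and induction give $y_{t,l}\le\psi_l(z_{t,l})+y_{0,l}$. Nonnegative concave functions are subadditive, so
$$U_t\le A(z_t)+O(1)\le\kappa B_t+O(1),\qquad\text{where }\kappa=F(2\bar B)/(2\bar B)<1.$$
Take $\sigma\in(\kappa,1)$. In one step, the quantity $\sum_kx_{t,k}/\eta_k+\sigma\sum_lz_{t,l}/\mu_l$ changes by
$$U_t-X_t+\sigma(X_t-B_t)\le O(1)-(1-\sigma)X_t-(\sigma-\kappa)B_t .$$
It is therefore bounded, and so is the trajectory.

**Stationarity.** Extend the trajectory to negative times by a constant. Average the point masses at its first $T$ shifts. By compactness, these measures converge weakly along a subsequence that attains the $\limsup$. The limit is shift-invariant, is supported on solutions of (1), and has the required mean welfare.

**The inequalities.** On a bounded two-sided solution, each population is the exponential average of its past reference values. Jensen's inequality gives $y_{t,l}\le\psi_l(z_{t,l})$. Hence $s_{t,k}\le m_k(z_t)$ and $U_t\le A(z_t)$. The three means agree because averaging preserves means and $\sum_le_{t,l}=X_t$.

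Since $\phi_k$ is nondecreasing, $\phi_k(s')(s-s')\le\int_{s'}^s\phi_k$. Take $s=s_{0,k}$ and $s'=s_{-j,k}$. The right side has mean zero, so $\mathbb E[\phi_k(s_{-j,k})s_{0,k}]\le\mathbb E[\phi_k(s_{0,k})s_{0,k}]$. Averaging over $j$ and summing over $k$ gives $\mathbb ER_0\le\mathbb EW(z_0)$.

With one rate per side,
$$X_{t+1}=(1-\eta)X_t+\eta U_t,\qquad B_{t+1}=(1-\mu)B_t+\mu X_t.\tag{5}$$
Thus $\sup B_t\le\sup X_t\le F(\sup B_t)$. Assumption 2 forces both suprema to be at most $\bar B$. ∎

A state is *at level $\ell\in(0,1]$ for $z$* if $x_k\ge\ell a_k(z)$ and $y_l\ge\ell\psi_l(z_l)$ for all $k,l$. Every strictly positive state is at some level for $z$.

**Lemma 2.** *Let $r$ be the smallest rate. Run $\pi^{z,\lambda}$ from a state at level $\ell$ for $z$. At time $t$, the state is at level $v_t/4$ for $z$ and $R_t\ge v_t^2W(z)/16$, where:*

*(a) $v_t=\lambda^{-1}\min\{1,\ \ell(1+r(\sqrt\lambda-1))^t\}$ if $\lambda\ge1$;*

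*(b) $v_t=\lambda\ell\,(1-r(1-\lambda))^t$ if $\lambda\le1$ and there is one rate per side.*

*Proof.* Write $\pi=\pi^{z,\lambda}$. For a donor $l$, set $z_l^\circ=z_l$, and set $x_k^\circ=c_la_k(z)$ for each $k$ whose favorite is $l$. For a non-donor, set $z_l^\circ=z_l/4$ and $x_k^\circ=a_k(z)/4$. Let $y_l^\circ=\psi_l(z_l^\circ)$, and let $s^\circ$ and $e^\circ$ be the satisfaction and exposure at $(x^\circ,y^\circ)$ under $\pi$. We claim that
$$s_k^\circ\ge m_k(z)/4,\qquad\phi_k(s_k^\circ)\ge x_k^\circ,\qquad e_l^\circ\ge\lambda z_l^\circ.\tag{6}$$

If the favorite $l$ of $k$ is a donor, then $s_k^\circ\ge c_lm_k(z)$ with $c_l\ge1/2$. Otherwise $s_k^\circ\ge m_k(z)/4$ by concavity. This gives the first two inequalities.

For the third, let $l$ be a donor and put $u=\lambda z_l/H_l<1$. Its own viewers give it exposure $c_l^2H_l\ge uH_l=\lambda z_l$. They also export
$$c_l(1-c_l)H_l=(1-u^2)H_l/4\ge(H_l-\lambda z_l)/4 .$$
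A non-donor receives $H_l/4$ from its own viewers and needs a further $(\lambda z_l-H_l)/4$. The exports cover these needs, because $\sum_lH_l\ge\lambda|z|$. This proves (6).

Now suppose $x_t\ge\alpha x^\circ$ and $y_t\ge\beta y^\circ$, where $\beta\le1$ and $\lambda\alpha\le1$. Concavity and (6) give $s_t\ge\beta s^\circ$ and
$$x_{t+1,k}\ge\big(\alpha+\eta_k(\beta-\alpha)\big)x_k^\circ,\qquad y_{t+1,l}\ge\big(\beta+\mu_l(\lambda\alpha-\beta)\big)y_l^\circ .$$
By induction, we may take $(\alpha,\beta)$ at time $t$ to be

- $(v_t,\sqrt\lambda\,v_t)$ in case (a);
- $(v_t/\lambda,\,v_t)$ in case (b) with $r=\eta$;
- $(v_t,v_t)$ in case (b) with $r=\mu$.

In each case $\alpha,\beta\le\ell$ at time $0$, and $\alpha,\beta\ge v_t$ at all times. The conclusions follow from (6), $x_k^\circ\ge a_k(z)/4$ and $y_l^\circ\ge\psi_l(z_l)/4$. ∎

### A.2 Proof of Proposition 1

Suppose $\pi_t\to\pi$, and let $\xi$ be the coordinatewise $\limsup$ of the state. By continuity and monotonicity, the update under $\pi$ maps $\xi$ to a state that is at least $\xi$. The iterates of $\xi$ increase and are bounded by Lemma 1. They converge to a fixed point whose welfare is at least $\limsup R_t$.

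If instead the state converges, its limit is a fixed point of every limit point of $(\pi_t)$. Again $\limsup R_t\le\mathrm{EQ}$.

Finally, let $A(z)>|z|>0$, and take $\lambda>1$ close to $1$. Lemma 2(a) and the first claim give $\mathrm{EQ}\ge W(z)/(16\lambda^2)$. Let $\lambda\downarrow1$. ∎

### A.3 Proof of Proposition 2

Let $\psi_1,\psi_2,\phi_1$ be the identity, and let
$$q_{11}(y)=\tfrac1n+(1-\tfrac1n)y,\qquad q_{22}(y)=n^2y,\qquad q_{12}=q_{21}=0,\qquad\phi_2(s)=\frac{s}{2n^2}.$$
Then $A(z)=\frac1n+(1-\frac1n)z_1+\frac12z_2$, so Assumption 2 holds with $\bar B=1$. By (3), a fixed point has $z_1\le1$ and $z_2\le2/n$. Its welfare is at most $q_{11}(z_1)^2+n^2z_2^2/2\le3$.

Now show everyone provider group 1 for $6n$ steps, then group 2 for three steps, and repeat. During the first phase, $u=(1-x_1)^+$ and $v=(1-y_1)^+$ obey
$$u_{t+1}\le\tfrac12u_t+\tfrac12(1-\tfrac1n)v_t,\qquad v_{t+1}\le\tfrac12(u_t+v_t).$$
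Their maximum shrinks by a factor $1-\frac1{4n}$ every two steps. The phase therefore ends with $x_1\ge1-\mathrm e^{-3/4}>1/2$.

One step into the second phase, $x_1,y_2\ge1/4$. After two steps, $y_2\ge1/4$ and $x_2\ge1/16$. The third step thus earns at least $n^2/64$. Since the period is $6n+3\le7.5n$, the average is at least $n/480$. ∎

### A.4 Proof of Theorem 1, part 1

Take the stationary process of Lemma 1, and put $D_t=B_t-U_t\in[-S,B_t]$.

**A scalar size.** Let
$$Z_t=\frac{\mu X_t+\eta B_t}{\eta+\mu}\le\bar B,\qquad\nu=\frac{\eta\mu}{\eta+\mu}\le\frac14 .$$
By (5), $Z_{t+1}=Z_t-\nu D_t$. We claim that
$$B_t/2\le Z_t\le B_t+S/4.\tag{7}$$

For the upper bound, (5) gives $X_{t+1}-B_{t+1}=(1-\eta-\mu)(X_t-B_t)-\eta D_t$. Since $\eta+\mu\le1$, taking suprema over $t$ yields $X_t-B_t\le\eta S/(\eta+\mu)$. Hence $Z_t-B_t\le\eta\mu S/(\eta+\mu)^2\le S/4$.

The lower bound is immediate if $\eta\ge\mu$. If $\eta<\mu$, we use $X_{t-j}\le(1-\eta)^{-j}X_t$ to get
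$$B_t=\sum_{j\ge0}\mu(1-\mu)^jX_{t-1-j}\le\frac{\mu}{\mu-\eta}X_t .$$
Thus $\mu X_t+\eta B_t\ge\mu B_t$, and (7) follows.

**A potential.** For $u\le\bar B$, define
$$\Phi(u)=\int_0^u\frac{\mathbf 1\{v\ge S\}}{v\,\gamma(v/2)}\,dv .$$
It measures the time needed to grow to size $u$. It is bounded, so $\Delta=\Phi(Z_1)-\Phi(Z_0)$ has mean zero. We bound $\Delta$ in two cases, dropping the subscript $0$.

*Case $D<0$.* Here $d(z)=0$ whenever $z\ne0$. By (7), $[Z_0,Z_1]\subseteq[B/2,\,B+S/2]$. If $B<S/2$, then $\Delta=0$. Otherwise the interval lies in $[B/2,2B]$, and $B<\bar B$ because $F(B)\ge U>B$. The integrand is then at most $2/(B\gamma(B))$. Moreover $U\le B+S\le3B$, so
$$-D=U(1-B/U)\le3B\gamma(B).$$
Hence $\Delta\le6\nu$.

*Case $D\ge0$.* Here $\Delta\le0$. If also $B\ge4S$, then $[Z_1,Z_0]\subseteq[B/4,\,17B/16]$ and $B/4\ge S$. The integrand is at least $16/(17B\gamma(B/8))$. Since $D\ge Bd(z)$,
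$$-\Delta\ge\frac{16\nu}{17}\cdot\frac{d(z)}{\gamma(B/8)} .$$

Combining the two cases with $\mathbb E\Delta=0$ gives
$$\mathbb E\Big[\mathbf 1\{B\ge4S\}\frac{d(z)}{\gamma(B/8)}\Big]\le6\cdot\frac{17}{16}<7.\tag{8}$$

**Welfare.** If $B<4S$, then $W(z)\le16W^*\le16V$ by (4). If $B\ge4S$, then (2) gives $d(z/8)\le d(z)$, and the definition of $V$ gives
$$W(z)\le64\,W(z/8)\le64\,V\Big(1+\frac{d(z)}{\gamma(B/8)}\Big).$$
By Lemma 1 and (8), $\mathbb ER_0\le\mathbb EW(z)\le64V(1+7)=512V$. ∎

### A.5 Proof of Theorem 1, part 2

Since $r\le1/2$, we have $1/4\le(1-r)^\tau\le1/2$, and hence $1/2\le r\tau\le2$.

**Lemma 3.** *Let $p\in\{w,z\}$ satisfy $A(p)\ge B/2$. Run the mixing policy for $3\tau$ steps from a state at level $\ell$ for $p$. The final state is at level $2^{-15}\ell$ for both $w$ and $z$. Each of the last $\tau$ steps earns at least $2^{-29}\ell^2W(z)$.*

*Proof.* Throughout the phase, $(1-r)^t\ge2^{-6}$. If $r=\eta$, this gives $x_{t,k}\ge2^{-6}\ell a_k(p)$. If $r=\mu$, it gives $y_{t,l}\ge2^{-6}\ell\psi_l(p_l)$. In that case $\phi_k(s_{t,k})\ge2^{-8}\ell a_k(p)$, and so $x_{t,k}\ge2^{-8}\ell a_k(p)$.

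In both cases $|x_t|\ge2^{-9}\ell B$, and therefore $e_{t,l}\ge2^{-11}\ell(w_l+z_l)$.

Let $p'$ be either plan. From time $\tau$ on, $y_{t,l}\ge2^{-12}\ell\psi_l(p'_l)$, and hence $s_{t,k}\ge2^{-14}\ell m_k(p')$. From time $2\tau$ on, $x_{t,k}\ge2^{-15}\ell a_k(p')$. Both claims follow. ∎

Suppose a cycle starts at level $\ell$ for $w$, and put $\ell'=\min(1,2^{40}\ell)$. We follow the four phases.

1. The build policy is well defined, since $A(w)/B=1/(1-\gamma)\ge1+\gamma$. Also $1+r(\sqrt{1+\gamma}-1)\ge2^{r\gamma/3}$. By Lemma 2(a), the phase ends at level $2^{-3}\ell'$ for $w$.
2. By Lemma 3, mixing ends at level $2^{-18}\ell'$ for both plans. Each of its last $\tau$ steps earns at least $2^{-35}\ell'^2W(z)$.
3. Suppose $d\le1/2$. Throughout the harvest, $(1-rd)^t\ge4^{-rdt}\ge4^{-5/4}>1/8$. Lemma 2(b) gives $v_t\ge2^{-22}\ell'$. Each step thus earns at least $2^{-48}\ell'^2W(z)$, and the phase ends at level $2^{-24}\ell'$ for $z$.
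4. In the same case $A(z)\ge B/2$, so by Lemma 3 the second mixing phase ends at level $2^{-39}\ell'$ for $w$.

Whether or not phases 3 and 4 are run, the next cycle starts at level $\min(2^{-39},2\ell)$ for $w$. The initial level is positive, so $\ell'=1$ after finitely many cycles.

From then on, each cycle earns at least $2^{-48}W(z)/(r(\gamma+d))$. If $d\le1/2$, this comes from phase 3. If $d>1/2$, it comes from phase 2, because $\tau\ge1/(2r)\ge1/(4r(\gamma+d))$.

A cycle lasts at most $134/(r\gamma)$ steps. The average welfare is therefore at least $2^{-56}V(z)$. ∎

### A.6 Proof of Proposition 3

The function $A$ is a sum of maxima of affine functions. It is convex, so its maximum over $\{z\ge0:|z|=B\}$ is attained at a vertex.

Given $z$, freeze its favorites in the definitions of $A$ and $W$. This gives an affine function $\tilde A\le A$ and a function $\tilde W\le W$, with equality at $z$. Each term of $\tilde W$ is a product of two nondecreasing affine functions of one coordinate, so $\tilde W$ is convex.

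Maximize $\tilde W$ over the polytope $\{z'\ge0:|z'|=|z|,\ \tilde A(z')\ge A(z)\}$. Some maximizer $z'$ is a vertex and so has at most two nonzero coordinates. It satisfies $A(z')\ge A(z)$ and $W(z')\ge W(z)$. Hence $V(z')\ge V(z)$. ∎

### A.7 Proof of Theorem 2

The elasticity bound gives $A(\theta z)\ge\theta^\rho A(z)$. Therefore
$$F(B)\le\bar B\max(1,B/\bar B)^\rho,\qquad S\ge(\mathrm e^{-\rho}-\mathrm e^{-1})\bar B\ge\varepsilon\bar B/\mathrm e.\tag{9}$$

**Upper bound.** Suppose $d=d(z)\le1/2$. For $0<\theta<(1-d)^{1/\varepsilon}$ we have $A(\theta z)>\theta|z|$. By (2),
$$W(z)\le(1-d)^{-2/\varepsilon}W^*\le\mathrm e^{4d/\varepsilon}W^*.\tag{10}$$

Take the process of Lemma 1 at time $0$. Put $D=B-U$ and $\delta=\frac\varepsilon4\ln(\mathrm e/\varepsilon)\le\frac14$. Since $\mathbb ED=0$ and $D\ge-S$, we have $\mathbb ED^+\le S$.

If $B\le S$ or $d(z)\le\delta$, then $W(z)\le(\mathrm e/\varepsilon)W^*$, by (4) or (10). Otherwise $D\ge\delta B$, and (4) gives
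$$W(z)\le W^*B^2/S^2\le W^*\bar BD/(\delta S^2).$$
Taking expectations and using (9),
$$\mathbb EW(z)\le\frac{\mathrm e}{\varepsilon}\Big(1+\frac1\delta\Big)W^*\le\frac{5\mathrm e\,W^*}{\varepsilon^2\ln(\mathrm e/\varepsilon)} .$$
Lemma 1 and Proposition 1 complete the bound.

**Lower bound.** Let $\psi_1,\psi_2,\phi_1$ be the identity, and let
$$q_{11}(y)=y^\rho,\quad q_{12}(y)=\varepsilon^\varepsilon y^\rho,\quad q_{21}=0,\quad q_{22}(y)=\varepsilon^{-3}y^\rho,\quad\phi_2(s)=\varepsilon^4s .$$
The loop elasticity is $\rho$, and $F(B)=F(1)B^\rho$ satisfies Assumption 2. If $\varepsilon>1/2$, the claim follows from $\mathrm{DYN}\ge\mathrm{EQ}>0$. So let $\varepsilon\le1/2$.

By (3), a fixed point satisfies
$$z_1+z_2\le\max(z_1^\rho,\ \varepsilon^\varepsilon z_2^\rho)+\varepsilon z_2^\rho .$$
If the first term attains the maximum, the inequality $u^\rho\le\varepsilon+\rho u$ gives $z_1\le3/2$ and $z_2\le2\varepsilon$. Otherwise $z_2^\varepsilon\le\varepsilon^\varepsilon+\varepsilon$, so $z_2\le\varepsilon\exp(\varepsilon^{-\varepsilon})\le5\varepsilon$. In both cases $W(z)=m_1(z)^2+\varepsilon^{-2}z_2^{2\rho}=O(1)$. Hence $\mathrm{EQ}=O(1)$.

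For the plan $z=(0,\frac12)$, we have
$$W(z)\ge\frac1{4\varepsilon^2},\qquad d(z)\le1-\varepsilon^\varepsilon\le\varepsilon\ln\frac1\varepsilon,\qquad\gamma(\tfrac12)\ge1-2^{-\varepsilon}\ge\frac\varepsilon2 .$$
Thus $V(z)\ge1/(8\varepsilon^2\ln(\mathrm e/\varepsilon))$. Apply Theorem 1 with $\eta=\mu=1/2$. ∎

### A.8 Proof of Theorem 3, part 1

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 4.** *Let $(u_t)_{t\in\mathbb Z}$ be a bounded stationary process of nonnegative vectors. Let $v_{t,i}=\sum_{j\ge0}r_i(1-r_i)^ju_{t-1-j,i}$, where $r_i\in(0,1]$. For $p>1$,*
$$\big\||v_0|\big\|_p\le p\,\big\||u_0|\big\|_p .$$
*If all $r_i$ are equal, the factor $p$ can be dropped.*

*Proof.* The last claim is Minkowski's inequality.

For the first, fix $b>0$ and $T$. Let $I=\{t_0+1,\dots,t_1\}$ be a maximal run of times in $\{1,\dots,T\}$ at which $|v_t|>b$. For $t\in I$,
$$v_{t,i}=(1-r_i)^{t-t_0}v_{t_0,i}+\sum_{t_0\le t'<t}r_i(1-r_i)^{t-1-t'}u_{t',i}.$$
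Sum over $i$ and $t\in I$. The second terms contribute at most $\sum_{t\in I}|u_{t-1}|$. If $t_0\ge1$, then $|v_{t_0}|\le b$, so the first terms contribute at most $b(t_1-t_0)$. If $t_0=0$, they contribute at most $\sum_iv_{0,i}/r_i$.

Adding over the runs,
$$\sum_{t=1}^T(|v_t|-b)^+\le O(1)+\sum_{t=1}^T|u_{t-1}|\,\mathbf 1\{|v_t|>b\}.$$
Take expectations, divide by $T$, and let $T\to\infty$. This gives
$$\mathbb E(|v_0|-b)^+\le\mathbb E\big[|u_{-1}|\,\mathbf 1\{|v_0|>b\}\big].$$
Integrating against $p(p-1)b^{p-2}\,db$ yields $\mathbb E|v_0|^p\le p\,\mathbb E\big[|u_{-1}||v_0|^{p-1}\big]$. Hölder's inequality finishes the proof. ∎

Let $\chi=1$ if one side has a common rate, and $\chi=2$ otherwise. Take the process of Lemma 1. Applying Lemma 4 once to each side gives $\|B_0\|_p\le p^\chi\|U_0\|_p$.

Put $Y=\max(1,B_0/\bar B)$ and $M_p=\mathbb EY^p$. By (9), $U_0\le\bar BY^\rho$. Therefore
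$$M_p\le1+p^{\chi p}M_{\rho p}\qquad(p>1).\tag{11}$$
Since $\mathbb EB_0=\mathbb EU_0$, we also have $M_1\le1+M_\rho\le1+\varepsilon+\rho M_1$. Hence $M_1\le1+1/\varepsilon$.

Let $p_i=2\rho^i$, and let $n\le1+(\ln2)/\varepsilon$ be the first index with $p_n\le1$. Iterating (11),
$$M_2\le(n+M_1)\exp\Big(\chi\sum_{i<n}p_i\ln p_i\Big).$$
For $i\ge1$ we have $p_i\le p_{i-1}=(p_{i-1}-p_i)/\varepsilon$. Thus
$$\sum_{i<n}p_i\ln p_i\le2\ln2+\frac1\varepsilon\int_1^2\ln p\,dp=\ln4+\frac{\ln(4/\mathrm e)}{\varepsilon}.$$
Since $n+M_1\le4/\varepsilon$, we get $M_2\le64\,\varepsilon^{-1}(4/\mathrm e)^{\chi/\varepsilon}$.

Finally, Lemma 1, (4), (9) and Proposition 1 give
$$\mathbb ER_0\le W^*(\bar B/S)^2M_2\le16\,(\mathrm e/\varepsilon)^2M_2\cdot\mathrm{EQ}.\qquad∎$$

### A.9 Proof of Theorem 3, part 2

Let $N=\lceil1/\varepsilon\rceil+2$, $n=\lceil(N+2)/\varepsilon\rceil$ and $K=L=n+1$. Let all $\phi_k$ and $\psi_l$ be the identity, and let
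$$q_{kl}(y)=\mathbf 1\{k=l\}\,(1+y)^\rho .$$
The loop elasticity is at most $\rho$. Since also $F>0$, the ratio $F(B)/B$ decreases strictly from $\infty$ to $0$, so Assumption 2 holds.

At a fixed point, $x_k=s_k\le1+\rho y_k$ and $|y|=|x|$. Thus $|x|\le K/\varepsilon$, and $\mathrm{EQ}\le K^2/\varepsilon^2=O(\varepsilon^{-6})$.

To *feature* $i$ means to show provider group $i$ to all viewers. A *program* is a finite sequence of such policies. Define
$$u_1=1,\qquad u_{i+1}=u_i+\frac{u_i^\rho}{N+1}.$$

**Claim.** *For each $i=n+1,n,\dots,1$, there are rates $\eta_i,\dots,\eta_{n+1}$ and a program $\mathcal P_i$ with the following property. From any state, if $1+\sum_{k<i}x_k\ge u_i$ throughout $\mathcal P_i$, then the average welfare during $\mathcal P_i$ is at least*
$$\tfrac12\,u_{n+1}^{2\rho}\Big(1-\frac1{N-1}\Big)^{n+1-i}.$$

*Proof.* Under the hypothesis, featuring $i$ gives it exposure at least $u_i-1$. So for each $\sigma<u_i^\rho$ there is a lag $t_\sigma$, independent of the state, after which $s_i\ge\sigma$ for as long as $i$ is featured.

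For $i=n+1$, take $\eta_i=1$ and feature $i$ for long enough.

Suppose $\mathcal P_{i+1}$ has been constructed and has length $T$. Replacing it by several repetitions of itself, we may take $T$ as large as we wish. Choose $\sigma<u_i^\rho$, and then $T$, so that
$$\frac{\sigma(T-t_\sigma)}{NT}>\frac{u_i^\rho}{N+1}=u_{i+1}-u_i.\tag{12}$$

A *round* features $i$ for $T$ steps and then runs $\mathcal P_{i+1}$ a total of $N-1$ times. Put $\zeta=(1-\eta_i)^{NT}$. A round that starts with $x_i=x$ keeps $x_i\ge\zeta x$ throughout, and ends with
$$x_i\ge\zeta x+\zeta\eta_i\sigma(T-t_\sigma).$$
Let $x^*$ be the fixed point of this affine bound. As $\eta_i\to0$, we have $\zeta\to1$, and $x^*$ tends to the left side of (12). Fix $\eta_i$ so small that $\zeta x^*\ge u_{i+1}-u_i$ and $x^*<\sigma$.

The program $\mathcal P_i$ first features $i$ for a fixed time that ensures $x_i\ge x^*$ from any state. It then runs many rounds. In all of them $x_i\ge u_{i+1}-u_i$, so the hypothesis of $\mathcal P_{i+1}$ holds.

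As the number of rounds grows, the share of time spent in copies of $\mathcal P_{i+1}$ tends to $1-1/N$. With enough rounds it exceeds $1-1/(N-1)$. ∎

The hypothesis always holds for $i=1$, so we can repeat $\mathcal P_1$ forever. It remains to evaluate the bound.

Since $u_{i+1}/u_i\le(N+2)/(N+1)$, concavity of $u^\varepsilon$ gives
$$u_{i+1}^\varepsilon-u_i^\varepsilon\ge\varepsilon\,u_{i+1}^{-\rho}\,\frac{u_i^\rho}{N+1}\ge\frac{\varepsilon}{N+2}.$$
Hence $u_{n+1}^\varepsilon\ge2$, and $u_{n+1}^{2\rho}\ge4^{1/\varepsilon}/4$. Also
$$\Big(1-\frac1{N-1}\Big)^n\ge\exp\Big(-\frac n{N-2}\Big)\ge\exp\Big(-\frac1\varepsilon-5\Big).$$
Therefore $\mathrm{DYN}\ge\frac18\mathrm e^{-5}(4/\mathrm e)^{1/\varepsilon}$. ∎

### A.10 Proof of Theorem 3, part 3

Fix a periodic schedule and an initial state. Choose $b$ so large that $(1+Kb)^\rho\le b$ and the state $x_k\equiv b$, $y_l\equiv Kb$ dominates the initial state. Every policy maps this state below itself. Its iterates under the period map therefore decrease to a periodic orbit, whose average welfare bounds that of the given trajectory.

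On this orbit, $|x|$ and $|y|$ have the same average. That average is at most $K/\varepsilon$, because $s_k\le1+\rho y_k$. So $P=K+|x|+|y|$ is at most $3K/\varepsilon$ at some time.

Consider an interval with a constant policy $\pi$, starting from $(x,y)$. The coordinatewise maxima $\hat x,\hat y$ over the interval satisfy
$$\hat x_k\le x_k+1+\rho\hat y_k,\qquad\hat y_l\le y_l+\sum_k\pi_{kl}\hat x_k .$$
Summing gives $|\hat x|\le P/\varepsilon$ and $|\hat y|\le|y|+P/\varepsilon$, with $P$ evaluated at the start. So $P$ grows by a factor of at most $3/\varepsilon$ on the interval.

A full period, started at any time, consists of at most $J+1$ such intervals. Hence $P\le K(3/\varepsilon)^{J+2}$ on the whole orbit, and
$$R\le|x|(1+|y|)\le P^2\le K^2(3/\varepsilon)^{2J+4}.\qquad∎$$
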